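# Contextual Pricing without the Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts prices for $T$ items with features in $[0,1]^d$, for fixed $d$, and sees only whether each item sells. If the buyer's valuation is $L$-Lipschitz and $L$ is known, Mao, Paes Leme and Schneider obtain regret of order $(LT)^{d/(d+1)}$. We determine how much of this guarantee survives when $L$ is unknown. A seller who uses $b$ random bits and has worst-case regret $B$ on constant valuations must, for every $L\in[1/T,T^{1/d}]$, have worst-case regret at least a constant times

$$B+(LT)^{d/(d+1)}+\frac TB\min\{1,LB^{-1/d}\}+T\min\{1,L(2^bB)^{-1/d}\}$$

on $L$-Lipschitz valuations. For items fixed in advance and $B\ge\log^2T$, one algorithm matches this bound for all $L$ at once, using $O(\log(b+1))$ extra bits when $d=1$. If items may depend on past prices, the last term becomes $\frac T{b+1}\min\{1,LB^{-1/d}\}$, up to a factor of $\log^2T$.

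Over the whole range of $L$, the best possible multiplicative overhead is therefore $\Theta(T^{1/(d+2)})$ for deterministic sellers and $\Theta(T^{1/(2d+3)})$ for randomized ones. The regret bounds extend to arbitrary moduli of continuity.

## 1 Introduction

A seller of differentiated products rarely knows how sensitive buyers are to product features, and posted prices make this hard to find out. A price that is too high reveals itself through a lost sale. A price that is far too low looks exactly like a correct one. To discover that it is undercharging, the seller must post a price that it expects to be refused.

Mao, Paes Leme and Schneider [13] proved that the optimal regret against an $L$-Lipschitz buyer is $\Theta((LT)^{d/(d+1)})$ for $1\le L\le T^{1/d}$. Their algorithm is deterministic, and it uses $L$ to decide when to stop exploring. We ask how far this result can be improved towards one algorithm that is optimal for every $L$.

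The answer depends on two numbers: the regret $B$ that the seller accepts against buyers who ignore the features, and the number $b$ of random bits it uses. We show:

- **Items fixed in advance.** The expression in the abstract is a lower bound for every seller (Theorem 6). For $B\ge\log^2T$ it is attained up to a constant factor, with $O(\log(b+1))$ extra bits if $d=1$ (Theorem 5).
- **Items that react to past prices.** Randomness is now worth exponentially less: $b$ bits reduce the deterministic penalty by a factor of at most $O(b+1)$ (Theorem 7). This is tight up to a factor of $\log^2T$ (Theorem 3).
- **Deterministic and fully randomized sellers.** For these two classes the bounds match up to constants in both models, in every dimension, and for every feasible $B$.

For example, a deterministic seller that is optimal at $L=1$ has linear regret at $L=T^{1/(d+1)}$. A randomized seller can be optimal for all $L\in[1,T^{1/d}]$ at once. This takes $(1+o(1))\frac{\log T}{d+1}$ random bits if the items are fixed in advance, and $T^{1/(d+1)^2+o(1)}$ bits if they are not. Once the range extends down to $L=1/T$, no amount of randomness suffices.

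Our algorithms guess the smoothness and occasionally post a high price to audit the guess. The main difficulty is to audit with few bits. We coordinate the seeds so that each audits rarely, while every large group of seeds covers the items well. Our lower bounds raise the valuation where the seller does not look. When items are adaptive, the valuation must still be fixed in advance, so the adversary instead withdraws an underpriced item just before the seller is likely to audit it.

After reviewing earlier work and fixing the model, we give the algorithms in Section 2 and the lower bounds in Section 3. Section 4 specializes both to Lipschitz buyers. The appendix contains the proofs for Section 2.

### 1.1 Related Work

Our starting point is [13], from which we take the partition refinement procedure and the known-smoothness lower bound. Kleinberg and Leighton [9] proved that the optimal regret for a constant valuation is $\Theta(\log\log T)$, even for randomized sellers. Liu, Paes Leme and Schneider [11] give nearly optimal bounds for linear valuations. Zuo [15] studies Lipschitz buyers with known $L$ and corrupted feedback, and checks the endpoints of an estimated range to detect errors. Our checks are of the same kind. Feng and Rezaeimoghadam [5] restart after a refused safe price in non-stationary pricing. Random audits under one-sided feedback go back to apple tasting [8].

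A second line of work concerns unknown smoothness under noisy rewards. Bubeck, Stoltz and Yu [2] dispense with the Lipschitz constant under a second-derivative assumption. Locatelli and Carpentier [12] show that adaptation is impossible in general for continuum-armed bandits, and Hadiji [7] identifies the achievable exponents. Related results are known for finitely many arms [10], contextual bandits [6] and demand learning [14]. Hiding one bump in a rarely explored region, as in one step of Theorem 6, is standard in this literature. Those results do not give the rates in the noiseless model, and we know of no earlier bounds for that model with $L$ unknown.

We also borrow two ideas about randomness. Derandomizing an online rule through a finite game is due to Ben-David et al. [1]. Predicting an opponent by a majority vote over its possible seeds is familiar from repeated games with limited randomness [3].

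### 1.2 Pricing with an unknown modulus of continuity

Throughout, $T\ge4$ is known, $\log$ has base two, and hidden constants depend only on $d$.

**Definition 1.** *A* modulus *is a nondecreasing, subadditive function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. An* $\omega$-buyer *is a function $f:[0,1]^d\to[0,1]$ with $|f(x)-f(x')|\le\omega(\|x-x'\|_\infty)$ for all $x,x'$.*

Lipschitz buyers correspond to $\omega_L(s)=\min\{1,Ls\}$, and constant buyers to $\omega=0$. We often use the inequality $\omega(as)\le\lceil a\rceil\omega(s)$.

The buyer $f$ is fixed before play starts. In round $t$ the seller sees an item $x_t$, posts a price $y_t\ge0$, and learns whether $y_t\le f(x_t)$. It loses $f(x_t)-y_t\mathbf 1\{y_t\le f(x_t)\}\in[0,1]$. Its regret is its expected total loss.

A *$b$-bit seller* is a deterministic function of the history and of a private seed, which is uniform on $2^b$ values. Thus $b=0$ means deterministic. We write $b=\infty$ for unrestricted randomness, in which case the terms involving $b$ in our bounds vanish.

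We consider two models for the items.

**Oblivious items.** The sequence is fixed in advance. We write $\mathsf{Reg}(\omega)$ for the seller's worst-case regret over $\omega$-buyers and item sequences.

**Adaptive items.** Each item may depend on the earlier prices. We write $\mathsf{Reg}^{\rm ad}(\omega)$ for the worst-case regret.

Define

$$\mathsf{OPT}(\omega)=\inf_{N\ge1}\big(N+T\omega(N^{-1/d})\big),\qquad F_B(\omega)=B+\mathsf{OPT}(\omega)+\frac TB\,\omega(B^{-1/d}).$$

By monotonicity of $\omega$,

$$\mathsf{OPT}(\omega)\ge\min\{N,\;T\omega(N^{-1/d})\}\quad\text{for every }N\ge1.\tag{1}$$

In particular, $\mathsf{OPT}(\omega)\ge T\omega(T^{-1/d})$. For $1/T\le L\le T^{1/d}$ we have $\mathsf{OPT}(\omega_L)=\Theta((LT)^{d/(d+1)})$, the rate in [13].

## 2 Algorithms for pricing with unknown smoothness

### 2.1 Partition refinement with audits

Algorithm 1 runs the refinement procedure of [13] with a guessed slope $\lambda\ge1/T$, down to a resolution $r\in\{1,\frac12,\frac14,\dots\}$. It aborts if it finds evidence against the guess. A separate rule, specified later, *flags* some rounds for auditing.

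---

**Algorithm 1.** A run with resolution $r$ and slope $\lambda$.

1. Keep a partition of $[0,1]^d$ into dyadic cubes $Q$, each with an interval $Y_Q$. Start with a single cube and the interval $[0,1]$.
2. A cube of side $s$ is *narrow* if $|Y_Q|\le4\lambda s$. Whenever a cube of side $s>r$ is narrow, replace it by its $2^d$ children, which inherit $Y_Q$.
3. A narrow cube of side $r$ is *ready*. Its *floor* is $\min Y_Q$ and its *ceiling* is $\min Y_Q+5\lambda r$.
4. When an item falls in a cube $Q$ of side $s$, do one of the following.
   - **Search.** If $Q$ is not ready, post the midpoint $y$ of $Y_Q$. Intersect $Y_Q$ with $[y-\lambda s,\infty)$ after a sale, and with $(-\infty,y+\lambda s]$ after a refusal.
   - **Check.** If $Q$ is ready, and either the round is flagged or this is its first item since becoming ready, post the ceiling. Abort if the item sells.
   - **Sell.** Otherwise post the floor. Abort if the price is refused.

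---

Call a round *ready* if its item falls in a ready cube. The *excess* of such a round is $e_t=(f(x_t)-\text{ceiling})_+$.

**Lemma 2.** *Consider a run of at most $n$ rounds against an $\omega$-buyer.*

1. *If $\omega(r)\le\lambda r$, the run never aborts.*
2. *Every ready round before the abort has $e_t\le\omega(r)$.*
3. *The total loss is at most $O(r^{-d}+\log T+n\lambda r)$, plus the number of flags, plus the total excess before the abort.*
4. *With a different search in the initial cube, the same statements hold with $\log\log T+\omega(1)/\lambda$ in place of $\log T$.*

Both of our sellers work in *stages* $j=0,1,\dots$ and move to the next stage after each abort. Given $B\ge1$, let $r_0$ be the largest power of $\frac12$ that is at most $B^{-1/d}$. Set

$$r_j=2^{-j}r_0,\qquad N_j=r_j^{-d},\qquad \lambda_j=\frac{N_j}{Tr_j}.$$

Stage $j$ uses runs with slope $\lambda_j$ and resolution at least $r_j$.

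Let $j^*$ be the first $j$ with $T\omega(r_j)\le N_j$. By subadditivity and Lemma 2(1), stage $j^*$ never aborts. If $j^*>0$, then (1) gives $N_{j^*-1}\le\mathsf{OPT}(\omega)$. Hence

$$j^*\le\log T,\qquad \sum_{j\le j^*}N_j=O(B+\mathsf{OPT}(\omega)).\tag{2}$$

It remains to choose flags that keep the excess small.

### 2.2 Adaptive items

**Theorem 3.** *For every $B\ge\log\log T$ and $b\in\{0,1,\dots,\infty\}$, there is a $b$-bit seller such that, for all moduli $\omega$,*

$$\mathsf{Reg}^{\rm ad}(\omega)=O\!\left(F_B(\omega)+\min\Big\{1,\frac{\log^2T}{b+1}\Big\}\,T\omega(B^{-1/d})\right).$$

Here each stage is a single run with resolution $r_j$, and the gaps between flags are random. With enough bits, each round of stage $j$ is flagged with conditional probability $\Omega(\min\{1,N_j/T\})$. A flagged round with positive excess ends the stage, so few rounds have positive excess.

### 2.3 Oblivious items

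With few bits, the flags must depend on where the items lie. We use a deterministic schedule which every seed can simulate, and which names the seeds that audit each item.

**Lemma 4.** *Let $n,S\ge1$ be integers and let $\pi\in(0,1]$. There is a deterministic online rule that, after seeing $x_1,\dots,x_t$, outputs $D_t\subseteq\{1,\dots,S\}$ and has the following properties on every sequence of at most $n$ items.*

1. *Each seed belongs to at most $2\pi n+\log(4S)$ of the sets $D_t$.*
2. *Let $P$ be a set of $k\ge1$ seeds and $s\le 1$ a dyadic side length. Call round $t$* uncovered *if no $t'\le t$ has both $D_{t'}\cap P\ne\emptyset$ and $x_{t'}$ in the same dyadic cube of side $s$ as $x_t$. The number of uncovered rounds satisfies*

$$U(P,s)\le\frac6\pi\left(\frac{s^{-d}}k+\ln\frac{eS}k\right).$$

Suppose $k$ seeds execute the same run and none of them aborts. Then the buyer refused the ceiling wherever any of them audited, so the excess is small near all of those points. Each seed benefits from the audits of the others without seeing their outcomes.

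This argument requires the seeds to share their ceilings, but different seeds may enter a stage at different times. Drawing fresh bits in each stage would lengthen the seed. We instead restart on dyadic time intervals, so that only a few distinct runs can be long.

---

**Algorithm 2.** Pricing with $S$ seeds. Rounds are numbered $0,\dots,T-1$, with $T$ a power of two.

1. Draw one seed $i$ for the whole game. Let $\kappa_m$ be the largest power of two that is at most $(m+1)^2$.
2. When stage $j$ starts in round $\tau$, split $[\tau,T)$ into consecutive dyadic intervals of strictly increasing lengths.
3. On an interval of length $n=2^{-m}T$, start a fresh run with slope $\lambda_j$ and resolution $r=\min\{1,\kappa_mr_j\}$.
4. Feed the items of the run's ready rounds to the rule of Lemma 4, with $\pi=\min\{1,r^{-d}/n\}$. Flag a round if $i\in D_t$.
5. After an abort, discard the remaining intervals and start stage $j+1$.

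---

**Theorem 5.** *Let $B\ge\log^2T$ and $b\in\{0,1,\dots,\infty\}$. For $d\ge2$, there is a $b$-bit seller such that, for all moduli $\omega$,*

$$\mathsf{Reg}(\omega)=O\!\left(F_B(\omega)+T\omega\big((2^bB)^{-1/d}\big)\right).$$

*For $d=1$, the same bound is achieved with $b+\lceil5\log(b+1)\rceil$ bits.*

The rule in Lemma 4 comes from solving a finite game, so we do not claim that Algorithm 2 is computationally efficient.

## 3 Lower bounds for pricing with unknown smoothness

Every seller has $\mathsf{Reg}(0)\ge\frac14$, because any first price loses at least $\frac12$ against one of the constants $\frac12$ and $1$.

Both lower bounds use the same family of buyers. For an integer $g\ge1$, let $G$ be the set of centers of the $M=g^d$ grid cubes of side $1/g$, and put $h=\omega(1/g)/2$. For $Z\subseteq G$, define

$$f_Z(x)=\tfrac12+\tfrac12\,\omega\big(\min\{1/g,\ \mathrm{dist}_\infty(x,G\setminus Z)\}\big),$$

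where the distance to the empty set is infinite. By subadditivity, $f_Z$ is an $\omega$-buyer. It equals $\frac12+h$ on $Z$ and $\frac12$ on $G\setminus Z$.

A *test* is a price above $\frac12$. Each test costs $\frac12$ against the constant buyer $\frac12$. On items from $G$, only a test at a point of $Z$ can distinguish $f_Z$ from that buyer.

**Theorem 6.** *Consider any $b$-bit seller, and let $B=\mathsf{Reg}(0)$. For every modulus $\omega$,*

$$\mathsf{Reg}(\omega)=\Omega\!\left(F_B(\omega)+T\omega\big((2^bB)^{-1/d}\big)\right).$$

*Proof.* We bound the regret below by each of the four terms. The term $B$ is immediate, since constants are $\omega$-buyers. For the others, present the points of $G$ in order, each for $n=\lfloor T/M\rfloor$ consecutive rounds, and ignore any remaining rounds. When $M\le T$ we have $n\ge T/(2M)$.

**The term $\mathsf{OPT}(\omega)$.** This is the argument of [13]. Take the largest $g$ with $g^d\le T\omega(1/g)$. If there is none, then $\mathsf{OPT}(\omega)\le2\le8B$. Otherwise $\mathsf{OPT}(\omega)\le2(g+1)^d=O(M)$ and $nh\ge\frac14$.

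Choose $Z$ uniformly at random. Fix a point $z$, the seed, and the membership of all earlier points. If the seller would test $z$ when $z\notin Z$, it loses at least $\frac12$ in that case. If it would not, it posts the same prices when $z\in Z$ and loses at least $nh$. The expected regret is thus at least $M/8$.

**The remaining terms.** Let $M$ be the least $d$-th power that is at least $4B$ for the third term, and at least $8\cdot2^bB$ for the fourth. If $M>T$, the term in question is $O(T\omega(T^{-1/d}))=O(\mathsf{OPT}(\omega))$, and we are done. So assume $M\le T$. Against the constant buyer $\frac12$, the expected number of tested points is at most $2B$.

- *Third term.* Some point $z$ is tested with probability at most $\frac12$. A seed that does not test $z$ plays identically against $f_{\{z\}}$. The regret against this buyer is at least $nh/2=\Omega\big(\frac TB\omega(B^{-1/d})\big)$.
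- *Fourth term ($b<\infty$).* By Markov's inequality, at least half the seeds test at most $4B$ points each. Together these seeds test at most $M/2$ points. Let $Z$ consist of all other points. These seeds play identically against $f_Z$, so the regret is at least $|Z|nh/2\ge Th/8=\Omega\big(T\omega((2^bB)^{-1/d})\big)$. $\square$

**Theorem 7.** *Consider any $b$-bit seller, and let $B=\mathsf{Reg}^{\rm ad}(0)$. For every modulus $\omega$,*

$$\mathsf{Reg}^{\rm ad}(\omega)=\Omega\!\left(F_B(\omega)+\frac T{b+1}\,\omega(B^{-1/d})\right).$$

*Proof.* The term $B$ is again immediate. The other terms of $F_B$ follow from Theorem 6, because $\mathsf{Reg}(0)\le B$ and these terms are nonincreasing in $B$. For the last term, let $b<\infty$, and let $M$ be the least $d$-th power that is at least $32B$. As before, we may assume $M\le T/2$.

Put each point of $G$ into $Z$ independently with probability $\varepsilon=1/(4(b+1))$. The adversary goes through $G$ in order. It tracks the set $\Sigma$ of seeds that would have produced the observed prices against the constant buyer $\frac12$. The current point $z$ is *hot* if at least half the seeds in $\Sigma$ would test it now. The adversary chooses the next item as follows.

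- If $z$ is not hot, show it. If the seller tests it, call the round a *surprise* and retire $z$. Otherwise call the round *quiet* and keep $z$.
- If $z$ is hot and $z\notin Z$, show it once and retire it.
- If $z$ is hot and $z\in Z$, retire it without showing it, and consider the next point.

If all points are retired or $\Sigma$ is empty, the adversary shows a fixed item from then on.

We first analyze this adversary against the **constant** buyer $\frac12$. In that game, whether a point belongs to $Z$ has no effect until the point is retired, so we may draw its membership at that moment. Given the history and the memberships drawn so far, the seed is uniform on $\Sigma$.

*The points are unlikely to run out.* A surprise costs the seller $\frac12$. A hot point lies outside $Z$ with probability at least $\frac12$, and is then tested with probability at least $\frac12$. It therefore costs at least $\frac18$ in conditional expectation. The expected number of retired points is thus at most $8B$, and all $M$ points are retired with probability at most $\frac14$.

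*A surprise in $Z$ is unlikely.* Each surprise at least halves $\Sigma$, which always contains the true seed. So there are at most $b$ surprises. The probability that one of them occurs at a point of $Z$ is at most $\varepsilon b\le\frac14$.

Let $E_t$ be the event that round $t$ is quiet and no earlier surprise occurred at a point of $Z$. With probability at least $\frac12$, the points do not run out and no surprise occurs in $Z$. In that case every round that is not quiet retires a point, so at least $T-M\ge T/2$ rounds are quiet. Hence

$$\sum_t\Pr[E_t]\ge T/4.$$

On $E_t$ the membership of the current point has not been drawn, so $\Pr[x_t\in Z\mid E_t]=\varepsilon$.

Now replace the constant buyer by $f_Z$, keeping $Z$ and the seed. While points remain, a point of $Z$ can be tested only in a surprise. On $E_t$ the two games therefore agree through round $t$, and the seller loses at least $h$ in that round if $x_t\in Z$. Averaged over $Z$, the regret is at least $\varepsilon hT/4$. Some fixed $Z$ attains this average, and $h=\Omega(\omega(B^{-1/d}))$. $\square$

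Every seller has $\mathsf{Reg}(0)=\Omega(\log\log T)$ by [9]. So for $b\in\{0,\infty\}$, Theorems 3 and 6 describe the whole trade-off. Any such seller is matched, up to a constant and on all moduli at once, by the seller of Theorem 3 with $B=\max\{\mathsf{Reg}(0),\log\log T\}$.

## 4 The cost of an unknown Lipschitz constant

Write $W_L=(LT)^{d/(d+1)}$. We first ask how far the guarantee of [13] at $L=1$ can be improved on smoother buyers.

**Corollary 8.** *Suppose a seller has regret $O(T^{d/(d+1)})$ against $1$-Lipschitz buyers. Its worst-case regret against constant buyers is $\Omega(T^{d/(d+1)^2})$, and is $\Omega(T^{d/(d+1)})$ if it is deterministic. Conversely, one randomized seller has regret $O(T^{d/(d+1)^2}+W_L)$ for all $L\in[0,1]$, even against adaptive items.*

*Proof.* Theorem 6 gives $TB^{-1-1/d}=O(T^{d/(d+1)})$. For $b=0$ it also gives $TB^{-1/d}=O(T^{d/(d+1)})$. For the converse, take $b=\infty$ and $B=\Theta(T^{d/(d+1)^2})$ in Theorem 3. The last term of $F_B(\omega_L)$ is then $O(LT^{d/(d+1)})=O(W_L)$. $\square$

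Now fix $L_0\in[1/T,T^{1/d}]$ and put $W=W_{L_0}$. A seller's *overhead* is the supremum, over $L\in[L_0,T^{1/d}]$, of its worst-case regret against $L$-Lipschitz buyers divided by $W_L$.

**Corollary 9.** *Against oblivious items, the smallest overhead of a $b$-bit seller is*

$$\Theta\!\left(1+\Big(\frac T{W^{d+2}}\Big)^{\frac1{2d+3}}+\Big(\frac T{2^bW}\Big)^{\frac1{d+2}}\right),$$

*where for $d=1$ the upper bound uses the extra bits of Theorem 5. Against adaptive items, the lower bound holds with $(b+1)^{d+1}$ in place of $2^b$. The upper bound holds with $\max\{1,(b+1)/\log^2T\}^{d+1}$ in place of $2^b$.*

*Proof.* For $W\le M\le T$,

$$\sup_{L\in[L_0,T^{1/d}]}\frac{T\omega_L(M^{-1/d})}{W_L}=\Big(\frac TM\Big)^{\frac1{d+1}},$$

with the maximum at $L=M^{1/d}\ge L_0$. For $M>T$ the supremum is at most $1$.

The overhead is $\Omega(1)$ by Theorem 6. If it is at most $\gamma$, where $\gamma\ge1$, then $\mathsf{Reg}(0)\le\gamma W$. The last two terms in Theorem 6 are nonincreasing in $B$, so

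$$\frac1{\gamma W}\Big(\frac T{\gamma W}\Big)^{\frac1{d+1}}+\Big(\frac T{2^b\gamma W}\Big)^{\frac1{d+1}}=O(\gamma).$$

Solving for $\gamma$ gives the lower bound.

For the upper bound, let $\gamma$ be the expression in the statement and apply Theorem 5 with $B=\gamma W$. Then $B\ge T^{1/(2d+3)}$, which exceeds $\log^2T$ for large $T$. The adaptive case follows in the same way from Theorems 3 and 7. $\square$

The following overheads hold in every dimension and in both item models.

| Range of $L$ | Deterministic | Randomized |
|---|---|---|
| $[1,\,T^{1/d}]$ | $\Theta\big(T^{1/((d+1)(d+2))}\big)$ | $\Theta(1)$ |
| $[1/T,\,T^{1/d}]$ | $\Theta\big(T^{1/(d+2)}\big)$ | $\Theta\big(T^{1/(2d+3)}\big)$ |

Setting $L_0=1$ also gives the bit counts stated in the introduction. With unrestricted randomness, constant overhead is possible exactly when $W=\Omega(T^{1/(d+2)})$.

We leave open whether the extra bits are needed when $d=1$, and whether the factor $\log^2T$ between Theorems 3 and 7 can be reduced.

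## A Omitted proofs

We assume that $T$ is a power of two. Rounding it up changes the bounds only by constant factors.

### Proof of Lemma 2

(1) If $\omega(r)\le\lambda r$, then $\omega(s)\le\lambda s$ for all dyadic $s\ge r$. Each search therefore preserves $f(Q)\subseteq Y_Q$. Floors then always sell and ceilings never do.

(2) The first ready round in $Q$ is a check. Unless it aborts, $f$ lies below the ceiling at one point of $Q$. So $f$ exceeds the ceiling by at most $\omega(r)$ throughout $Q$.

(3) Whatever the feedback, a search changes an interval length $\ell>4\lambda s$ to $\ell/2+\lambda s<3\ell/4$. The initial cube thus needs $O(\log T)$ searches. Every other cube starts with $\ell\le8\lambda s$ and needs at most two.

There are at most $2r^{-d}$ cubes in total, at most $r^{-d}$ unflagged checks, and at most one abort. Each search, check or aborting round costs at most $1$. Every remaining round sells at the floor and costs at most $5\lambda r+e_t$.

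(4) In the initial cube we use a version of the search in [9]. While $Y=[a,a+\ell]$ has $\ell>4\lambda$, make the following *pass*. Set $\delta=\max\{\lambda,\ell^2/4\}$. Post $a+\delta,a+2\delta,\dots$ until a price $y$ is refused or the next price $y$ would exceed $a+\ell$. Then replace $Y$ by $Y\cap[y-\delta-\lambda,\,y+\lambda]$.

The new interval contains $y-\delta$, so it is nonempty. If $\omega(1)\le\lambda$, it still contains the range of $f$. Its length is at most $\max\{3\lambda,3\ell^2/4\}$, so there are $O(\log\log T)$ passes.

The upper end of $Y$ always equals $1$ or exceeds a refused price. Hence $f\le\max Y+\omega(1)$ everywhere, whether or not the guessed slope is correct. A pass has at most one refusal and at most $\ell/\delta\le4/\ell$ sales, so it costs at most $5+4\omega(1)/\ell$. The lengths $\ell$ decrease geometrically and exceed $4\lambda$. The total cost is therefore $O(\log\log T+\omega(1)/\lambda)$. $\square$

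### Proof of Theorem 3

Stage $j$ is one run with resolution $r_j$ and slope $\lambda_j$, using the search of Lemma 2(4). We have $T\lambda_jr_j=N_j$ and $\omega(1)/\lambda_j\le T\omega(r_j)/N_j$. By Lemma 2 and (2), the loss apart from flags and excess is $O(F_B(\omega))$.

If $b<16\log^2T$, flag nothing. The total excess is at most $T\omega(r_0)$, which proves the claim.

Otherwise let $K=\lfloor b/(16\log T)\rfloor\ge\log T$, with $K=\infty$ if $b=\infty$. Let $H_j\ge1$ be the least power of two that is at least $T/\min\{N_j,K\}$. At the start of stage $j$, and after each flag in it, draw the gap to the next flag uniformly from $\{1,\dots,H_j\}$. Suppose for now that the bits never run out.

**Excess.** Given the earlier flags and the current item, the current round is flagged with probability at least $1/H_j$. A flagged round with positive excess aborts. So stage $j$ has at most $H_j$ rounds with positive excess in expectation. By Lemma 2(2), the expected total excess is at most

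$$\omega(r_0)\sum_{j\le j^*}\Big(1+\frac{2T}{N_j}+\frac{2T}K\Big)=O\Big(F_B(\omega)+\frac{\log^2T}{b+1}\,T\omega(B^{-1/d})\Big).$$

**Flags.** Call a gap *long* if it is at least $H_j/2$. Each gap is long with conditional probability at least $\frac12$. Stage $j$ draws at most $2T/H_j+1\le2N_j+1$ long gaps, so it has $O(N_j)$ flags in expectation.

**Bits.** Let $b<\infty$. Each gap uses at most $\log T$ bits, so the seed supplies $16K$ gaps. Long gaps have length at least $T/(2K)$, and each stage leaves at most one gap unfinished. The whole game therefore draws at most $2K+\log T+1\le4K$ long gaps.

The bits can thus run out only if at most $4K$ of the first $16K$ gaps are long. By Hoeffding's inequality [4], this has probability at most

$$\Pr[\mathrm{Bin}(16K,\tfrac12)\le4K]\le e^{-2K}\le1/T.$$

Playing arbitrarily on that event adds at most $1$ to the regret. $\square$

### Proof of Lemma 4

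Property 2 is trivial when $s^{-d}>nS$. Only finitely many scales matter, so each item may be replaced by its cube at the finest of them. This gives a finite game of perfect information. An adversary picks items, a scheduler picks sets, and the scheduler wins if both properties hold after $n$ rounds. The counts in both properties only grow with time, so this also covers shorter sequences.

Fix any adversary strategy. Let the scheduler put each seed into each $D_t$ independently with probability $\pi$.

The number $X$ of sets containing a given seed satisfies $\mathbb E\,2^X=(1+\pi)^n\le2^{2\pi n}$. By Markov's inequality and a union bound, property 1 fails with probability at most $\frac14$.

Now fix $P$ and $s$. Call a round a *trial* if no earlier round in its cube had $D_{t'}\cap P\ne\emptyset$. The trial *fails* if $D_t\cap P=\emptyset$, which has conditional probability $\phi=(1-\pi)^k\le e^{-\pi k}$. There are exactly $U(P,s)$ failures and at most $s^{-d}$ successes. Since

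$$\phi e^{\pi k/2}+\frac{1-\phi}2\le\sqrt\phi+\frac{1-\phi}2\le1,$$

the process $e^{\pi k\cdot\#\text{failures}/2}\,2^{-\#\text{successes}}$ is a supermartingale. Hence $\mathbb E\,e^{\pi kU(P,s)/2}\le2^{s^{-d}}$.

By Markov's inequality, property 2 fails for $(P,s)$ with probability at most $e^{-s^{-d}}(eS/k)^{-3k}$. There are at most $(eS/k)^k$ sets of size $k$. Summing over $P$ and $s$ gives at most

$$\sum_{i\ge0}e^{-2^i}\sum_{k\ge1}e^{-2k}<\frac14.$$

So every adversary strategy loses with positive probability. By backward induction, one player has a deterministic winning strategy, and it must be the scheduler. $\square$

### Proof of Theorem 5

We may assume $b\le\log T$, since at $b=\log T$ the last term is already at most $\mathsf{OPT}(\omega)$. Run Algorithm 2 with $S=2^b$ if $d\ge2$, and with $S=2^{b+\lceil5\log(b+1)\rceil}$ if $d=1$.

**Loss apart from excess.** By Lemmas 2 and 4, a run of length $2^{-m}T$ in stage $j$ costs

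$$O\big(N_j/\kappa_m+\log T+2^{-m}\kappa_mN_j\big)$$

apart from its excess. Each $m\in\{0,\dots,\log T\}$ occurs at most once per stage. Stage $j$ therefore costs $O(N_j+\log^2T)=O(N_j)$, and (2) bounds the total by $O(B+\mathsf{OPT}(\omega))$.

A run with $n\le r^{-d}$ loses at most $r^{-d}$ altogether, which this bound already covers. We may thus restrict attention to runs with $1/\pi=nr^d$.

Let $\rho$ be the largest power of $\frac12$ that is at most $(2^bB)^{-1/d}$. Allowing an excess of $\omega(\rho)$ in every round costs $T\omega(\rho)$. It remains to bound the sum of the *overflows* $(e_t-\omega(\rho))_+$.

**One run.** Fix the buyer, the items, a stage $j$ and a dyadic time interval $J$. Suppose $k_J$ seeds execute the run $(j,J)$. Only searches change the state of a run, and searches do not depend on the seed. So until they abort, these seeds have the same ready rounds, ceilings and sets $D_t$.

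Order these seeds by decreasing abort time, with those that never abort first. Let $P$ consist of the first $k$, and let $X_k$ be the total overflow of the $k$-th seed before its abort.

Consider a ready round $t$ before that abort. Suppose $t$ is covered for $(P,s)$, where $s\le r$. Then some seed in $P$ has posted the ceiling within distance $s$ of $x_t$, in the same ready cube, without aborting. That price was refused, so $e_t\le\omega(s)$. Since also $e_t\le\omega(r)$,

$$X_k\le\sum_{\rho\le s<r}\big(\omega(2s)-\omega(s)\big)\,U(P,s),$$

where $s$ ranges over dyadic lengths. By Lemma 4 and the trivial bound $U(P,s)\le n$,

$$U(P,s)\le6n\min\Big\{1,\frac{(r/s)^d}k\Big\}+6nr^d\ln\frac{eS}k.$$

For the first term we use $\omega(2s)-\omega(s)\le\omega(s)\le s\,\omega(\rho)/\rho$ and split the sum at $s=rk^{-1/d}$. For the second term the sum telescopes. This gives

$$X_k=O\Big(\frac{\omega(\rho)}\rho\,nr\,\eta(k)+nr^d\omega(r)\ln\frac{eS}k\Big),\tag{3}$$

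where $\eta(k)=k^{-1/d}$ for $d\ge2$ and $\eta(k)=\log(2k)/k$ for $d=1$.

**Averaging over seeds.** Fix $j$ and $m$. There are $2^m$ intervals $J$ of length $2^{-m}T$. Each seed executes at most one of them in stage $j$, so $\sum_Jk_J\le S$. These runs contribute $\frac1S\sum_J\sum_{k\le k_J}X_k$ to the expected overflow, and they satisfy

$$nr\le2^{-m}\kappa_mTr_j,\qquad nr^d\omega(r)\le2^{-m}\kappa_m^{d+1}\frac T{N_j}\,\omega(r_0).$$

For the second term of (3), the function $u\mapsto u\ln(e^2/u)$ is increasing and concave on $[0,1]$. Hence

$$\frac1S\sum_J\sum_{k\le k_J}\ln\frac{eS}k\le\sum_J\frac{k_J}S\ln\frac{e^2S}{k_J}\le m+2.$$

Summed over $m$ and $j$, this term contributes $O\big(\frac TB\omega(B^{-1/d})\big)$.

For the first term of (3) with $d\ge2$, concavity gives

$$\frac1S\sum_J\sum_{k\le k_J}\eta(k)\le\frac2S\sum_Jk_J^{1-1/d}\le2\Big(\frac{2^m}S\Big)^{1/d}.$$

The series $\sum_m2^{-m(1-1/d)}\kappa_m$ converges, and $\sum_jr_j\le2r_0$. This term therefore contributes

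$$O\Big(T\,\frac{\omega(\rho)}\rho\,r_0S^{-1/d}\Big)=O(T\omega(\rho)).$$

For $d=1$, we have $\sum_{k\le S}\eta(k)=O(\log^2(2S))$, and at most $\min\{2^m,S\}$ intervals have $k_J>0$. Also $\sum_m2^{-m}\kappa_m\min\{2^m,S\}=O(\log^3(2S))$. The contribution is

$$O\Big(T\,\frac{\omega(\rho)}\rho\,r_0\,\frac{\log^5(2S)}S\Big)=O(T\omega(\rho)),$$

because $\log^5(2S)/S=O(2^{-b})$. Adding the contributions proves the theorem. $\square$
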